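# Capping Speed Predictions: A Short Proof for Online Energy-Efficient Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online speed scaling with deadlines when the algorithm receives, at each moment, an untrusted prediction of the current optimal speed. Balkanski, Li, Stein, and Zhu showed that $(1+\varepsilon)$-consistency and $O(1)$-robustness are achievable in polynomial time. We give a short proof of this theorem with a simpler algorithm, which caps the prediction at a multiple of the current optimal speed for the jobs released so far. Both energy guarantees then hold at every instant. The only real work is to show that deadlines are met, and this follows from one inequality about the level sets of an optimal schedule. The proof needs no online algorithm as a subroutine, so the competitive ratio of that subroutine disappears from the robustness bound.

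## 1 Introduction

A processor saves energy by running slowly, but it must still finish its work on time. In the speed scaling model of Yao et al. (10), running at speed $s$ draws power $s^\alpha$ for some $\alpha>1$, and jobs with deadlines arrive online. The right speed at a given moment depends on jobs that have not yet arrived, which makes the problem a natural one for algorithms with predictions (5; 2; 4).

Balkanski, Li, Stein, and Zhu (3) introduced *dynamic machine speed predictions*, where a guess $\hat s(t)$ of the optimal speed at time $t$ is revealed only at time $t$. Their main theorem (3, Theorem 3.4) starts from any $c_{\mathrm{on}}$-competitive algorithm without predictions and any $\varepsilon\in(0,1)$. It gives a polynomial-time algorithm that is $(1+\varepsilon)$-consistent and has robustness

$$c_{\mathrm{on}}\cdot\Big(2^{\frac{\alpha+1}{\alpha}}+\frac{2^\alpha}{\varepsilon}\Big)^{\alpha}.$$

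Their algorithm maintains a *forecast*, the cheapest schedule that agrees with the predictions so far and is optimal for some continuation of the input. It also keeps an older, affordable forecast, divides the jobs between two pools, and moves partly processed jobs from one pool to the other. The analysis bounds the cost of each pool and of the moves (3, Appendix A). It relies on a separate study of forecasts (3, Appendix E), which shows that they grow monotonically and can be computed efficiently.

We show that forecasts, pools, and moves can all be dropped. The paper makes two contributions.

1. **A capping inequality.** Let $g(t)$ be the speed at time $t$ of the optimal schedule for the jobs released by time $t$. Capping an optimal schedule at $L\cdot g$ removes at most a $1/L$ fraction of its work (Lemma 3.2).

2. **A short proof of the theorem.** Our algorithm caps the prediction at $L\cdot g$ and speeds up slightly to recover the lost work. It achieves the guarantee above with $c_{\mathrm{on}}$ replaced by $1$ (Theorem 3.4). Since $c_{\mathrm{on}}\ge1$, this implies the guarantee of (3) for every $\alpha$, every $\varepsilon$, and every online subroutine.

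The theorem in (3) is phrased in terms of that paper's algorithm, and we establish its guarantees with a different one. We do not treat the smoothness results of (3), which concern other prediction models.

**Additional discussion of related work.** Running at a multiple of an estimate of the optimum is an established idea. The BKP algorithm of Bansal et al. (6) does so, and Abousamra et al. (1) explain it intuitively as $e$ times the least speed at which the optimum could currently be running. The estimate that BKP actually uses is an interval density, which can exceed the current optimal speed. Our function $g$ takes the intuition literally. Devanur et al. (7) for machine minimization, and Mo et al. (9) for peak minimization, also fix a ratio to an offline optimum in advance, so that only feasibility needs proof.

Bamas et al. (5) make an arbitrary online algorithm robust at the price of a small speedup. For uniform deadlines they average its speed over time, bound the result pointwise by a multiple of the Average Rate algorithm, and invoke the competitive ratio of Average Rate. They handle general deadlines with a more involved method. We also pay a small speedup, but we compare pointwise with the optimum itself. From (3) we keep the idea of abandoning the prediction once the input refutes it, and of splitting the jobs at that time in the analysis.

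## 2 Preliminaries

An instance of **online speed scaling** is a set $J$ of $n$ jobs. Job $j$ is revealed at its release date $r_j\ge0$ and needs $w_j>0$ units of work within its *window* $I_j=[r_j,d_j)$. There is one machine, and preemption is free. A speed function $s$ has $\mathrm{cost}(s)=\int_0^\infty s(t)^\alpha\,dt$, and a schedule is feasible if it meets all deadlines.

We write $J_{\le t}=\{j\in J:r_j\le t\}$. For a job set $S$ and an interval $I$, let $w(S)=\sum_{j\in S}w_j$ and $S[I]=\{j\in S:I_j\subseteq I\}$. The measure of a set of times $X$ is $|X|$.

We use three classical facts about offline scheduling. The first is the only result that we cite without proof. The other two are proved in Appendix A.1.

**Fact 2.1** (Yao et al. (10)). *Every finite job set $S$ has an optimal schedule $\mathrm{OPT}(S)$ that gives each job $j$ exactly $w_j$ units of work. It consists of finitely many intervals $[a,b)$, each running one job at a constant positive speed, and has speed zero elsewhere. Its speed function $s_S$ changes only at release dates and deadlines, is the unique optimal speed function up to null sets, and can be computed in $O(|S|^3)$ arithmetic operations.*

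**Fact 2.2** (see (6)). *If $\mathrm{OPT}(S)$ runs job $j$ at time $t$, then $s_S(t)\le s_S(u)$ for all $u\in I_j$.*

**Fact 2.3** (see (8; 6)). *If $w(S[I])\le\int_I s$ for every interval $I$, then earliest-deadline-first (EDF) at speed $s$ is feasible for $S$.*

**The predictions.** A prediction is a measurable function $\hat s\ge0$ whose value $\hat s(t)$ is revealed at time $t$. Inequalities involving $\hat s$ or the algorithm's speed are meant almost everywhere. For running time only, we assume as in (3, Appendix E) that $\hat s$ is piecewise constant, and we denote its number of pieces by $K$.

**Definition 2.4.** A feasible online algorithm is *$\gamma$-consistent* if its cost is at most $\gamma\cdot\mathrm{cost}(s_J)$ whenever $\hat s=s_J$. It is *$\beta$-robust* if its cost is at most $\beta\cdot\mathrm{cost}(s_J)$ for all $J$ and $\hat s$.

## 3 Dynamic Machine Speed Predictions

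This section gives the algorithm and its guarantee. The proofs are in Appendix A.

**The algorithm.** At time $t$, the algorithm computes $s_{J_{\le t}}$ from the original release dates and workloads, ignoring what it has already processed. Define

$$g(t)=s_{J_{\le t}}(t).$$

Adding jobs never lowers the optimal speed (Lemma 3.1), so an accurate prediction lies above $s_{J_{\le t}}$. Algorithm 1 tests this on the time elapsed so far. If the test passes, it follows the capped prediction with a small speedup. Otherwise it runs at a multiple of $g$.

**Algorithm 1:** capped predictions

1. **Input:** jobs $J$ and prediction $\hat s$, both revealed online, and a parameter $\delta>0$
2. $L\leftarrow1+1/\delta$
3. **for** all $t\ge0$ **do**
4. $\quad$ **if** $\hat s\ge s_{J_{\le t}}$ on $[0,t]$ **then** $s(t)\leftarrow(1+\delta)\min\{\hat s(t),\,Lg(t)\}$
5. $\quad$ **else** $s(t)\leftarrow(1+\delta)(L+1)\,g(t)$
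6. $\quad$ Run EDF at speed $s(t)$

We charge the algorithm for $s(t)$ even when no job is pending.

**Example.** Take two jobs with $(r_j,d_j,w_j)$ equal to $(0,4,1)$ and $(1,4,3)$. Then $s_J=1$ on $[0,4)$, while $g=1/4$ on $[0,1)$ and $g=1$ on $[1,4)$. With $L=3$, capping the accurate prediction loses a quarter of a unit of work on $[0,1)$, which the speedup recovers. The inaccurate prediction $\hat s=g$ fails the test at time $1$, when it turns out to have been too low in the past.

**Analysis of Algorithm 1.** The analysis has three lemmas. The first is a standard monotonicity property, which is also used in (3).

**Lemma 3.1.** *If $S\subseteq S'$, then $s_S\le s_{S'}$. In particular, $s_S(t)\le g(t)\le s_J(t)$ whenever $S\subseteq J_{\le t}$.*

The second is the capping inequality. The idea is that jobs whose windows contain a time at which $g\le b$ fit together on a machine of constant speed $b$. A schedule that runs them faster than $Lb$ can therefore spend only a $1/L$ fraction of its time on them.

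**Lemma 3.2.** *For all $S\subseteq J$ and $L>1$, we have $\int_0^\infty\min\{s_S,Lg\}\ge(1-1/L)\,w(S)$.*

Our choice of $L$ gives $(1+\delta)(1-1/L)=1$, so the speedup exactly offsets this loss. Applying Lemma 3.2 separately to the jobs released before and after the test first fails gives feasibility.

**Lemma 3.3.** *For all $J$, $\hat s$, and $\delta>0$, Algorithm 1 meets every deadline.*

Since $g\le s_J$, the energy bounds can now be read off Lines 4 and 5.

**Theorem 3.4.** *Let $\alpha>1$ and $\varepsilon\in(0,1)$. Algorithm 1 with $\delta=(1+\varepsilon)^{1/\alpha}-1$ is feasible, $(1+\varepsilon)$-consistent, and $\big(2^{\frac{\alpha+1}{\alpha}}+\frac{2^\alpha}{\varepsilon}\big)^\alpha$-robust. It can be implemented with $O(n^4)$ arithmetic operations, plus $O(1)$ for each piece of the prediction that it reads.*

The proof gives the stronger pointwise bounds $s\le(1+\delta)s_J$ for an accurate prediction and $s\le(1+\delta)(2+1/\delta)s_J$ for every prediction.

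## A Additional Preliminaries and Proofs from Section 3

### A.1 Details for the preliminaries

*Proof of Fact 2.2.* Suppose $s_S(u)<s_S(t)$ for some $u\in I_j$. Move a little of the work on $j$ from just after $t$ to just after $u$. The schedule stays feasible, and its cost drops because $x^\alpha$ is strictly convex. This contradicts optimality. □

*Proof of Fact 2.3.* Suppose EDF misses a deadline $d$. Let $a$ be the last time in $[0,d]$ at which all jobs with $r_j<a$ and $d_j\le d$ are complete. Then $a<d$. Throughout $I=[a,d)$, EDF works on jobs of $S[I]$, and it does not finish them all. Hence $w(S[I])>\int_I s$. □

### A.2 Proof of Lemma 3.1

*Proof.* Let $X=\{t:s_S(t)>s_{S'}(t)\}$, and let $B$ be the set of jobs that $\mathrm{OPT}(S)$ runs during $X$. Suppose $\mathrm{OPT}(S)$ runs $j$ at $t\in X$ and $\mathrm{OPT}(S')$ runs $j$ at $u$. Applying Fact 2.2 to both schedules gives

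$$s_{S'}(u)\le s_{S'}(t)<s_S(t)\le s_S(u),$$

so $u\in X$. Thus $\mathrm{OPT}(S')$ does all the work of $B$ during $X$, and

$$\int_X s_S\le w(B)\le\int_X s_{S'}.$$

By the definition of $X$, this forces $|X|=0$. Both speeds are right-continuous step functions, so $X$ is empty. □

### A.3 Proof of Lemma 3.2

*Proof.* Fix a level $c>0$ and let

$$U=\{t:s_S(t)>c\},\qquad E=\{t\in U:Lg(t)\le c\}.$$

It suffices to show that $|E|\le|U|/L$. Indeed, $\min\{s_S,Lg\}$ exceeds $c$ exactly on $U\setminus E$, so integrating over all levels then gives

$$\int_0^\infty\min\{s_S,Lg\}\,dt\ \ge\ \Big(1-\frac1L\Big)\int_0^\infty\big|\{s_S>c\}\big|\,dc\ =\ \Big(1-\frac1L\Big)w(S).$$

Assume $E\neq\emptyset$, and let $B$ be the set of jobs that $\mathrm{OPT}(S)$ runs during $E$. Choose an interval $I$ that maximizes the density $\rho=w(B[I])/|I|$. The maximum is attained by some $I=[r_i,d_k)$. We claim that $\rho\le c/L$.

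Let $C=B[I]$. Running at constant speed $\rho$ on $I$ is feasible for $C$, by Fact 2.3 and the maximality of $\rho$. It is optimal by Jensen's inequality, so $s_C=\rho$ on $I$. Now take a job of $C$ with the latest release date. It belongs to $B$, so its window contains a time $t\in E$. Then $t\in I$ and $C\subseteq J_{\le t}$, and Lemma 3.1 proves the claim:

$$\rho=s_C(t)\le g(t)\le c/L.$$

By Fact 2.2, the window of each job in $B$ is contained in $U$, and hence in one of the finitely many maximal intervals $V$ of $U$. Therefore

$$c\,|E|\ \le\ \int_E s_S\ \le\ w(B)\ =\ \sum_V w(B[V])\ \le\ \rho\,|U|\ \le\ \frac cL\,|U|. \qquad □$$

### A.4 Proof of Lemma 3.3

*Proof.* By Lemma 3.1, once the test in Line 4 fails, it fails at all later times. So there is a $T\in[0,\infty]$ such that the test passes before $T$ and fails after $T$.

Fix an interval $I$. Split $J[I]$ into the set $P$ of jobs with $r_j<T$ and the set $Q$ of jobs with $r_j\ge T$. We claim that

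$$s\ \ge\ (1+\delta)\big(\min\{s_P,Lg\}+\min\{s_Q,Lg\}\big).\tag{$\star$}$$

*Before $T$.* For all sufficiently late $t<T$ we have $P\subseteq J_{\le t}$, so the test and Lemma 3.1 give $\hat s\ge s_{J_{\le t}}\ge s_P$ on $[0,t]$. Hence $\hat s\ge s_P$ on $[0,T)$. Since $s_Q=0$ there, Line 4 gives $(\star)$.

*After $T$.* For $t>T$ we have $P\subseteq J_{\le t}$, so $s_P(t)\le g(t)$ by Lemma 3.1. The two minima thus sum to at most $(1+L)g(t)$, and Line 5 gives $(\star)$.

Both $s_P$ and $s_Q$ vanish outside $I$. Integrating $(\star)$ over $I$ and applying Lemma 3.2 to $P$ and to $Q$ yields

$$\int_I s\ \ge\ (1+\delta)\Big(1-\frac1L\Big)\big(w(P)+w(Q)\big)=w(J[I]).$$

By Fact 2.3, EDF meets every deadline. □

### A.5 Proof of Theorem 3.4

*Proof.* Feasibility is Lemma 3.3.

*Consistency.* If $\hat s=s_J$, the test always passes by Lemma 3.1. Then $s\le(1+\delta)s_J$, so $\mathrm{cost}(s)\le(1+\varepsilon)\,\mathrm{cost}(s_J)$.

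*Robustness.* In both branches $s\le(1+\delta)(L+1)g$, and $g\le s_J$ by Lemma 3.1. We have $1+\delta\le2^{1/\alpha}$. Since $\delta\in(0,1)$, convexity also gives $\varepsilon=(1+\delta)^\alpha-1\le(2^\alpha-1)\delta$. Hence

$$(1+\delta)(L+1)=2(1+\delta)+1+\frac1\delta\ \le\ 2^{\frac{\alpha+1}{\alpha}}+1+\frac{2^\alpha-1}{\varepsilon}\ \le\ 2^{\frac{\alpha+1}{\alpha}}+\frac{2^\alpha}{\varepsilon}.$$

Raising the bound on $s$ to the power $\alpha$ and integrating gives the stated robustness.

*Running time.* Release dates and deadlines cut the past into at most $2n+1$ intervals, and we store the minimum of $\hat s$ on each. At a release date, we recompute $s_{J_{\le t}}$ in $O(n^3)$ operations. It is constant on each of these intervals, so the test takes $O(n)$ comparisons. Between release dates the function $s_{J_{\le t}}$ is fixed, so we only compare $\hat s(t)$ with $g(t)$ and update the speed when one of them changes. This takes $O(1)$ operations at each of $O(n+K)$ times. Finally, EDF changes jobs only at releases and completions, at a cost of $O(n)$ each. The total is $O(n^4+K)$. □
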